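# DIMINISHING STEP-SIZES FOR MONOTONE INCLUSIONS WITH SUPERLINEAR GROWTH: CONVERGENCE AND A SHARP LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study three-operator forward-reflected-backward splitting, with step-sizes in $[0,1]$ fixed in advance, for strongly monotone inclusions in 2-uniformly convex and smooth Banach spaces. Lipschitz continuity and cocoercivity are replaced by a growth bound. For each prescribed growth bound, a single diminishing and non-summable sequence gives strong convergence on all solvable problems, from all starting points. We characterize the non-increasing sequences with this property. For polynomial growth, we show that any sequence with this property, monotone or not, leaves an error above $(\log n)^{-\epsilon}$ infinitely often on a scalar linear equation, for every $\epsilon>0$. The proof constructs smooth strongly convex functions on the plane on which the iterates diverge. The bound is sharp: for every growth bound we determine exactly which monotone rates can be guaranteed when the forward operators and the duality map are Lipschitz near the solution.

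*2020 Mathematics Subject Classification:* 47H05, 47J25, 65K15, 90C25.

*Keywords:* Monotone inclusion, diminishing step-size, superlinear growth, lower bound.

## 1. Introduction

Throughout, $E$ is a real Banach space and $E^*$ is its dual. An operator $A:E\to2^{E^*}$ is *monotone* if $\langle x-y,u-v\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is *$\eta$-strongly monotone*, $\eta>0$, if this pairing is at least $\eta\|x-y\|^2$. A single-valued $A$ is *cocoercive* if the pairing is at least $\mu\|Ax-Ay\|^2$ for some $\mu>0$. It has *polynomial growth* if $\|Ax\|\le C(1+\|x\|)^s$ for some $C,s$.

Given a maximal monotone $L:E\to2^{E^*}$ and monotone $M,N:E\to E^*$, we consider the problem
$$\text{find } x\in E\ \text{ such that }\ 0\in(L+M+N)x.\tag{1.1}$$
In Hilbert spaces, Malitsky and Tam [9] solved (1.1) for Lipschitz $M$ and cocoercive $N$, with a step-size that depends on both constants. Van Hieu et al. [15] showed that the constants need not be known if $M$ is also strongly monotone. Adamu et al. [1] extended this to 2-uniformly convex and uniformly smooth spaces, with duality map $J$. They proved that
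$$x_{n+1}=(J+\lambda_nL)^{-1}\big(Jx_n-\lambda_nMx_n-\lambda_{n-1}(Mx_n-Mx_{n-1})-\lambda_nNx_n\big)\tag{1.2}$$
converges strongly for every $\{\lambda_n\}\subset(0,1)$ with $\lambda_n\to0$ and $\sum\lambda_n=\infty$.

Since (1.2) never uses the Lipschitz constant, one may ask whether this constant has to be finite. The closest results we know concern gradient descent. On $x^4/4$ it diverges from distant starting points with constant step-sizes [16, Proposition 3.3] and with polynomially decaying ones [5]. For each diminishing non-summable sequence, Patel and Berahas [12] constructed a nonconvex function with locally Lipschitz gradient on which it diverges. The usual remedy is to let the step-size depend on the iterates [8, 9, 11]. Lower bounds for predetermined step-sizes, such as those in [4, 7], concern globally Lipschitz gradients.

**Remark 1.1.** The convex examples above treat particular step-size sequences, and the example in [12] is not monotone. They leave open whether some other predetermined sequence solves all strongly monotone problems of polynomial growth.

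**Question A.** Can a step-size sequence fixed in advance make (1.2) converge, from all starting points, on all strongly monotone problems of a given superlinear growth? If so, how fast can it be?

We answer both parts for step-sizes in $[0,1]$. Call such a sequence *safe* (Definition 2.4). For polynomial growth our results read as follows.

1. Safe sequences exist. A non-increasing sequence in $(0,1)$ is safe if and only if
$$\sum\lambda_n=\infty\quad\text{and}\quad\limsup_{n\to\infty}\frac{\log\log(1/\lambda_n)}{n}=\infty .$$
2. For any safe sequence, along a subsequence of $n$, only $o(\log\log n)$ of the indices $k\le n$ satisfy $\lambda_k\ge k^{-2}$. As a result, its error on the equation $x/4=0$ is not $O((\log n)^{-\epsilon})$ for any $\epsilon>0$.
3. Let $\{\xi_n\}$ be positive and non-decreasing. Some safe sequence has error $O(e^{-\xi_n})$ whenever $J,M,N$ are Lipschitz near the solution if and only if $\xi_n=o(n)$ and $\liminf\xi_n/\log\log n=0$.

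For faster growth, $\log\log n$ is replaced by the number of times the growth function must be iterated to reach $n$.

The convergence proof uses the Lyapunov functional of [1, 9]. The lower bound builds the operator along the trajectory, as in the resisting-oracle method of Nemirovsky and Yudin [10]. Smooth convex counterexamples in the plane, for different questions, are given in [6].

## 2. Preliminaries

From now on $E$ is 2-uniformly convex and smooth.

**Definition 2.1.** The *normalized duality map* $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Alber's functional [2] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$

The map $J$ is bijective. For maximal monotone $L$ and $\lambda>0$, the map $(J+\lambda L)^{-1}$ is single-valued and defined on all of $E^*$ [13]. For $\lambda=0$ we read it as $J^{-1}$.

**Lemma 2.2.** ([3]) *There is $\kappa\ge1$ such that, for all $x,y,z\in E$,*
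$$\|x-y\|^2\le\kappa\,\phi(x,y),\qquad \phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle .$$

**Definition 2.3.** A *gauge* with exponent $d\in(1,2]$ is a non-decreasing function $\omega:[2,\infty)\to[2,\infty)$ with $\omega(r)\ge r^d$. Put
$$\rho_0=2,\qquad\rho_{k+1}=\omega(\rho_k),\qquad H(t)=\min\{k\ge0:\rho_k\ge t\}.$$
An operator $A:E\to E^*$ is *$\omega$-bounded* if there is an integer $i\ge0$ such that, for every $k$, $\|x\|\le\rho_k$ implies $\|Ax\|\le\rho_{k+i}$.

Fix an integer $q$ with $d^q\ge2$. Then
$$\rho_{k+q}\ge\rho_k^2\ge2\rho_k.\tag{2.1}$$
Thus a bound of the form $\rho_{k+O(1)}$ is preserved by sums, products and constant multiples.

For $\omega(r)=r^2$, the $\omega$-bounded operators are exactly those of polynomial growth, and $H(t)=\lceil\log_2\log_2t\rceil$ for $t\ge2$. Every operator that is bounded on bounded sets is $\omega$-bounded for some gauge.

**Definition 2.4.** The class $\mathcal P_\omega$ consists of all problems (1.1), in all spaces $E$ as above, such that:

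- $L$ is maximal monotone;
- $M$ and $N$ are monotone and $\omega$-bounded, and at least one of them is strongly monotone;
- a solution $x^*$ exists (it is then unique).

Such a problem is *regular* if $J,M,N$ are Lipschitz on a neighbourhood of $x^*$. A sequence $\{\lambda_n\}_{n\ge0}\subset[0,1]$ is *$\omega$-safe* if (1.2) converges strongly to $x^*$ for every problem in $\mathcal P_\omega$ and all $x_0,x_1$.

No continuity of $M$ or $N$ is required in $\mathcal P_\omega$. We write
$$\Lambda_n=\sum_{k=0}^{n-1}\lambda_k,\qquad\sigma(n)=\#\{1\le k\le n:\lambda_k\ge k^{-2}\},$$
and note that $\Lambda_n\le\sigma(n)+3$.

## 3. Main results

**Algorithm 3.1.** (The iteration of [1], with a general step-size sequence.)

**Step 0.** Fix $\{\lambda_n\}_{n\ge0}\subset[0,1]$ independently of the problem, and take $x_0,x_1\in E$.

**Step 1.** For $n=1,2,\dots$, compute $x_{n+1}$ from (1.2).

We begin with convergence. Fix a problem in $\mathcal P_\omega$ and a strong monotonicity constant $\eta$, decreased if necessary so that $4\kappa\eta\le1$. Put $D(x)=\phi(x^*,x)^{1/2}$, $D_n=D(x_n)$ and
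$$G(r)=\sup\{\|Mx-Mx^*\|+\|Nx-Nx^*\|:D(x)\le r\}<\infty .$$
We have $D(x)^2\le2\langle x-x^*,Jx-Jx^*\rangle$ and $\|Jx-Jx^*\|\le\|x-x^*\|+2\|x^*\|$. Hence
$$D(x)^2\le\delta^2+(2+4\|x^*\|^2\delta^{-2})\|x-x^*\|^2\qquad(\delta>0).$$
So for each $\delta>0$ there is $\beta\in(0,1]$ with
$$\eta\|x-x^*\|^2\ge\beta\,(D(x)^2-\delta^2)\qquad\text{for all }x\in E.\tag{3.1}$$
For a regular problem, $\|Jx-Jx^*\|/\|x-x^*\|$ is bounded on $E\setminus\{x^*\}$, so $\beta$ can be taken independent of $\delta$.

**Lemma 3.2.** *Let $0<\delta\le R$, let $\beta\in(0,1]$ satisfy (3.1), put $g=G(3R)$, and let $h>0$ satisfy*
$$24\kappa h(Rg+g^2)\le\beta\delta^2.\tag{3.2}$$
*Suppose that $n\ge p\ge1$, that $D_{p-1},D_p\le R$, and that $\lambda_k\le h$ for $p-1\le k<n$. Then*
$$D_n^2\le4\delta^2+R^2e^{-\beta(\Lambda_n-\Lambda_p)/2}.$$

*Proof.* Write $e_k=x_k-x^*$, $\Delta_k=x_{k+1}-x_k$, $\mu_k=Mx_k-Mx^*$, $\nu_k=Nx_k-Nx^*$ and
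$$\zeta_k=\lambda_k(\mu_k+\nu_k)+\lambda_{k-1}(\mu_k-\mu_{k-1}).$$
Since $-Mx^*-Nx^*\in Lx^*$, monotonicity of $L$ gives $\langle e_{k+1},Jx_k-Jx_{k+1}-\zeta_k\rangle\ge0$. This also holds, with equality, if $\lambda_k=0$. By Lemma 2.2,
$$D_{k+1}^2+\kappa^{-1}\|\Delta_k\|^2\le D_k^2-2\langle e_{k+1},\zeta_k\rangle.\tag{3.3}$$
As $\|e_{k+1}\|\le\sqrt\kappa D_{k+1}$, we get $D_{k+1}\le D_k+2\sqrt\kappa\|\zeta_k\|$. Thus, for every $k\ge1$,
$$D_{k+1}\le D_k+6\sqrt\kappa\,\max\{\lambda_{k-1},\lambda_k\}\,G(\max\{D_{k-1},D_k\}).\tag{3.4}$$

Set $\Theta_k=D_k^2-2\lambda_{k-1}\langle e_k,\mu_k-\mu_{k-1}\rangle$ and $z_k=\lambda_k\nu_k+\lambda_{k-1}(\mu_k-\mu_{k-1})$. Rearranging (3.3) gives
$$\Theta_{k+1}\le\Theta_k-2\lambda_k\big(\langle e_{k+1},\mu_{k+1}\rangle+\langle e_k,\nu_k\rangle\big)-\kappa^{-1}\|\Delta_k\|^2-2\langle\Delta_k,z_k\rangle.$$
The sum in parentheses is at least
$$\eta\min\{\|e_k\|,\|e_{k+1}\|\}^2\ge\eta\big(\tfrac12\|e_{k+1}\|^2-\|\Delta_k\|^2\big).$$
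Using $2\lambda_k\eta\le1/(2\kappa)$ and Young's inequality, we obtain
$$\Theta_{k+1}+\eta\lambda_k\|e_{k+1}\|^2\le\Theta_k+2\kappa\|z_k\|^2.\tag{3.5}$$

Let $V_k=\Theta_k+10\kappa g^2\lambda_{k-1}^2$. If $p\le k\le n$ and $D_{k-1},D_k\le3R$, then (3.2) gives
$$|V_k-D_k^2|\le12\sqrt\kappa\,hRg+10\kappa hg^2\le\delta^2.\tag{3.6}$$
We claim that for $p\le k\le n$,
$$D_{k-1},D_k\le3R,\qquad V_k-3\delta^2\le R^2\prod_{i=p}^{k-1}(1+\beta\lambda_i)^{-1}.\tag{3.7}$$
For $k=p$ this follows from (3.6). Assume it for some $k<n$. Then $D_k^2\le4\delta^2+R^2\le5R^2$, so (3.4) and (3.2) give $D_{k+1}\le\sqrt5R+R/4\le3R$. Also
$$\|z_k\|^2\le g^2(\lambda_k+2\lambda_{k-1})^2\le5g^2(\lambda_k^2+\lambda_{k-1}^2).$$
Hence (3.5) and (3.2) yield
$$V_{k+1}+\eta\lambda_k\|e_{k+1}\|^2\le V_k+20\kappa g^2\lambda_k^2\le V_k+\beta\delta^2\lambda_k .$$
By (3.1) and (3.6), $\eta\|e_{k+1}\|^2\ge\beta(V_{k+1}-2\delta^2)$. Therefore
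$$(1+\beta\lambda_k)(V_{k+1}-3\delta^2)\le V_k-3\delta^2,$$
which proves (3.7). The lemma follows from (3.6), (3.7) and the inequality $1+t\ge e^{t/2}$ on $[0,1]$. □

**Lemma 3.3.** *Suppose that $\lambda_n\to0$, $\Lambda_n\to\infty$ and $\liminf_n\max\{D_{n-1},D_n\}<\infty$. Then $x_n\to x^*$. If the problem is regular, then $\|x_n-x^*\|=O(e^{-c\Lambda_n})$ for some $c>0$.*

*Proof.* Take $R$ larger than the lower limit. For any $\delta\in(0,R]$, Lemma 3.2 applies from a suitably large $p$ and gives $\limsup D_n\le2\delta$. So $D_n\to0$ and $x_n\to x^*$.

For a regular problem there are $\gamma,r>0$ with $G(3R)\le\gamma R$ for all $R\le r$, and $\beta$ does not depend on $\delta$. With $\delta=R/4$, one value of $h$ therefore satisfies (3.2) for all $R\le r$. Choose $p_0$ with $D_{p_0-1},D_{p_0}\le r$ and $\lambda_k\le h$ for $k\ge p_0-1$.

Define $T$ by $e^{-\beta T/2}=1/4$, and let $p_{j+1}-1$ be the first $n$ with $\Lambda_n\ge\Lambda_{p_j}+T$. By Lemma 3.2 and induction,
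$$D_{p_j-1}^2,\ D_{p_j}^2\le2^{-j}r^2,\qquad D_n^2\le2^{1-j}r^2\quad(n\ge p_j).$$
Since $\Lambda_{p_{j+1}}\le\Lambda_{p_j}+T+2$, the rate follows. □

The next theorem uses the fact that the growth bound limits how far the iterates can travel in $p$ steps. A long enough run of small enough steps then brings them back.

**Theorem 3.4.** *Let $\lambda_n\to0$. Suppose there are integers $n_j>p_j$ and $s_j$ with $p_j\to\infty$, $s_j/p_j\to\infty$ and*
$$\lambda_k\le1/\rho_{s_j}\quad(p_j-1\le k\le n_j),\qquad\Lambda_{n_j}-\Lambda_{p_j}\ge\rho_{s_j}.\tag{3.8}$$
*Then $\{\lambda_n\}$ is $\omega$-safe. On each regular problem in $\mathcal P_\omega$ we have $\|x_n-x^*\|=O(e^{-c\Lambda_n})$, with $c>0$ depending on the problem.*

*Proof.* Fix the problem and the starting points, and let $\beta$ correspond to $\delta=1$ in (3.1). By $\omega$-boundedness and (2.1), there is an integer $b\ge1$ such that $D_0,D_1\le\rho_b$ and, for all $k$,
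$$\rho_k+6\sqrt\kappa\,G(\rho_k)\le\rho_{k+b},\qquad24\kappa\beta^{-1}\big(\rho_kG(3\rho_k)+G(3\rho_k)^2\big)\le\rho_{k+b}.$$
The first inequality and (3.4) give $D_{n-1},D_n\le\rho_{bn}$ for all $n\ge1$.

For large $j$ we have $s_j\ge bp_j+b$. By the second inequality, Lemma 3.2 then applies with $p=p_j$, $R=\rho_{bp_j}$, $\delta=1$ and $h=1/\rho_{s_j}$. For large $j$ it gives
$$D_{n_j}^2,\ D_{n_j+1}^2\le4+R^2e^{-\beta R/2}\le5.$$
Since (3.8) also implies $\Lambda_n\to\infty$, Lemma 3.3 finishes the proof. □

Our counterexamples lie in Euclidean spaces, with norm $|\cdot|$, and have the form
$$(L,M,N)=(0,\theta F,(1-\theta)F),\qquad\theta\in\{0,1\},\qquad F0=0,\qquad x_0=0.\tag{3.9}$$
For $\theta=1$, Algorithm 3.1 is the reflected method. For $\theta=0$ and $F=\nabla f$, it is gradient descent. Put $a_n=\lambda_{n-\theta}$ and $y_n=x_n+\theta a_nFx_{n-1}$ for $n\ge1$. Then $y_1=x_1$, and (1.2) becomes
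$$y_{n+1}=y_n-a_nFx_n,\qquad x_{n+1}=y_{n+1}-\theta a_{n+1}Fx_n.\tag{3.10}$$

**Lemma 3.5.** *In (3.9), let $E=\mathbb R$, $Fx=\eta x$ with $0<\eta\le\frac14$, and $x_1=1$. Then $x_n\ge\frac12e^{-2\eta\Lambda_n}$ for all $n\ge1$.*

*Proof.* If $0\le x_n\le y_n$, then (3.10) gives $y_n/2\le x_{n+1}\le y_{n+1}\le y_n$ and
$$y_{n+1}\ge(1-\eta a_n)y_n\ge e^{-2\eta a_n}y_n.$$
By induction, $x_n\ge y_n/2$ and $y_n\ge e^{-2\eta\Lambda_n}$. □

**Theorem 3.6.** *A non-increasing sequence $\{\lambda_n\}\subset(0,1]$ is $\omega$-safe if and only if*
$$\sum\lambda_n=\infty\quad\text{and}\quad\limsup_{n\to\infty}\frac{H(1/\lambda_n)}n=\infty.$$

*Proof.* Suppose both conditions hold. Then $\lambda_n\to0$. Choose $p_j\to\infty$ so that $s_j=H(1/\lambda_{p_j-1})-1$ satisfies $s_j/p_j\to\infty$. Then $\lambda_k\le1/\rho_{s_j}$ for all $k\ge p_j-1$, and non-summability provides $n_j$ as in (3.8). So Theorem 3.4 applies.

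Conversely, a summable sequence is not safe, by Lemma 3.5. Suppose the second condition fails, so that $\lambda_n\ge1/\rho_{bn}$ for some integer $b\ge1$ and all $n\ge1$. Let $L=N=0$ on $\mathbb R$. Let $M$ be odd and affine between consecutive points of $0,\rho_0,\rho_1,\dots$, with $M\rho_k=\rho_k+\rho_{k+b+2q}$. This $M$ is $1$-strongly monotone and $\omega$-bounded.

Take $x_0=0$ and $x_1=\rho_b$. We show by induction that $x_{n-1}x_n\le0$ and $|x_n|\ge\rho_{bn}$. By symmetry assume $\rho_k\le x_n\le\rho_{k+1}$ with $k\ge bn$. Then $Mx_n\ge Mx_{n-1}$, and (2.1) gives
$$x_{n+1}\le x_n-\lambda_nMx_n\le\rho_{k+1}-\rho_{k+b}^4/\rho_k\le-\rho_{k+b}.$$
This completes the induction, so the iterates diverge. □

The last example needs a lower bound on every step. A general sequence can put many tiny steps between two large ones. To handle this we use a second dimension. During the small steps the iterates approach the solution obliquely, so that a positive linear functional of them increases. When a large step arrives, the current iterate can be separated by a line from its predecessors and from a large ball. Beyond that line we make the function steep.

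**Theorem 3.7.** *For each $d\in(1,2]$ there is an integer $C_d$ with the following property. Let $\omega$ be a gauge with exponent $d$, let $\theta\in\{0,1\}$, and let $\{\lambda_n\}\subset[0,1]$ satisfy*
$$\sigma(n)\ge C_dH(n)\quad\text{for all large }n.$$
*Then there are a $\frac18$-strongly convex $f\in C^\infty(\mathbb R^2)$ with minimizer $0$, and a point $x_1$, such that:*

1. *$|\nabla f(x)|\le3\omega(r)$ whenever $|x|\le r$ and $r\ge2$;*
2. *the iterates for (3.9) with $F=\nabla f$ satisfy $|x_n|\to\infty$.*

*If $\theta=1$ and $\omega(r)=r^d$, the Lipschitz constant of $\nabla f$ on $\{|x|\le r\}$ is moreover $O(r^{2(d-1)})$ as $r\to\infty$.*

*Proof.* Put $\alpha=(d-1)/4$ and $\varepsilon=10^{-3}$. Choose $C=C_d$ with $(1+2\alpha)^{C-2}\ge2$. Let
$$Q=\operatorname{diag}(\tfrac18,1),\qquad v_j=\big((-1)^j\tfrac45,\tfrac35\big),\qquad u_j=-v_{j+1}.$$
These are unit vectors, and
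$$\langle u_j,v_j\rangle=0.28,\qquad\langle u_j,Qv_j\rangle=-0.28.\tag{3.11}$$
Fix a non-decreasing $\psi\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. We shall choose positive numbers $R_j,t_j,w_j$ and set
$$K_j=\omega(R_j/5),\qquad\tau_j=R_j^{-\alpha^2},\qquad F_jx=Qx+\sum_{i<j}K_i\,\psi\Big(\frac{\langle u_i,x\rangle-t_i}{w_i}\Big)u_i,$$
in such a way that
$$R_{j+1}\ge R_j^{-\alpha}K_j,\qquad t_j-w_j\ge R_j/5.\tag{3.12}$$

*Step 1: the scales.* We record consequences of (3.12). Each is available as soon as the radii occurring in it have been chosen. Take $R_0$ with $R_0^{\alpha^2/3}\ge12/\varepsilon$. Since $K_j\ge R_j^{1+4\alpha}/25$ and $K_i\le R_i^\alpha R_{i+1}$, induction gives
$$K_j\ge R_j^{1+3\alpha},\qquad R_{j+1}\ge R_j^{1+2\alpha}\ge\frac{4R_j}\varepsilon,\qquad\sum_{i<j}K_i\le2R_j^{1+\alpha}\le\varepsilon R_{j+1}.\tag{3.13}$$
Because $1+2\alpha\le3/2$, we also have
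$$2(R_j/R_{j+1})^\alpha\le2R_{j+1}^{-4\alpha^2/3}\le\varepsilon\tau_{j+1}.\tag{3.14}$$
Next, $R_{j+2}\ge K_{j+1}^{1/2}\ge\omega(R_j)^{1/2}$. By (3.13) and the choice of $C$, it follows that $R_{j+C}\ge\omega(R_j)$. Hence, for any integer $i_1\ge0$, the condition $R_0\ge\rho_{i_1}$ implies $R_j\ge\rho_{\lfloor j/C\rfloor+i_1}$.

Let
$$S=\{n\ge1:a_n\ge\varepsilon/(2n^2)\}=\{k_0<k_1<\cdots\}.$$
Then $\sum_{n\notin S}a_n\le\varepsilon$, and $S$ has at least $\sigma(n)$ elements in $[1,n+1]$. Applying the hypothesis at $n=\lceil\rho_i\rceil$, we find an integer $i_0\ge1$ with $k_j\le2\rho_{\lfloor j/C\rfloor+i_0}$ for all $j$. By (2.1), we can fix $i_1$, and then $R_0$, so large that (3.12) forces
$$\tau_j\le\varepsilon/(2k_j^2)\qquad\text{for all }j.\tag{3.15}$$

*Step 2: the induction hypothesis.* At the start of stage $j$ we have $R=R_j$, the map $F_j$, and an index $n\le k_j$. The iterates up to index $n$, generated by (3.10) with $F_j$, satisfy:

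- (a) $|x_k|\le R/5$ for $k<n$;
- (b) $|x_n-Rv_j|\le\varepsilon R$ and $|y_n|\le2R$;
- (c) if $a_n<R^{-\alpha}$, then $|x_n-y_n|\le\varepsilon\tau_jR$.

For $j=0$, take $n=1$ and $x_1=y_1=R_0v_0$.

Let $U$ be the closed ball with centre $Rv_j$ and radius $6\varepsilon R$. If $j\ge1$, the term $i=j-1$ of $F_j$ vanishes on $U$, because $\langle u_{j-1},x\rangle=-\langle v_j,x\rangle<0$ there. The terms $i\le j-2$ have total norm at most $\varepsilon R$, by (3.13). Hence $|F_jx-RQv_j|\le7\varepsilon R$ on $U$, and (3.11) gives
$$|F_jx|\le2R,\qquad\langle u_j,x\rangle\ge0.27R,\qquad0.27R\le-\langle u_j,F_jx\rangle\le0.29R\qquad(x\in U).\tag{3.16}$$

*Step 3: separating an iterate from its predecessors.* If $a_n\ge R^{-\alpha}$, set $m=n$.

Otherwise, let $m$ be the first index $\ge n$ with $a_m\ge\tau_j$. The first element of $S$ that is $\ge n$ is at most $k_j$, so by (3.15) its step is at least $\tau_j$. Thus $m$ exists, $n<m\le k_j$, and $[n,m)$ does not meet $S$. In particular $\sum_{k=n}^{m-1}a_k\le\varepsilon$.

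In this second case, continue (3.10) with $F_j$ up to index $m$. By (b) and (c), $|y_n-Rv_j|\le2\varepsilon R$. Induction using $|F_j|\le2R$ on $U$ then gives
$$|y_k-Rv_j|\le4\varepsilon R\quad(n\le k\le m),\qquad x_k\in U\quad(n\le k<m).$$
Put $X_k=\langle u_j,x_k\rangle/R$ and $Y_k=\langle u_j,y_k\rangle/R$. By (3.16),
$$Y_{k+1}-Y_k\ge0.27a_k\quad(n\le k<m),\qquad0.27\,\theta a_k\le X_k-Y_k\le0.29\,\theta a_k\quad(n<k\le m).$$

If $\theta=1$ and $n<k<m$, then $a_k<\tau_j\le a_m$, so
$$X_m-X_k\ge0.27a_m+0.27a_k-0.29a_k\ge\tau_j/4.$$
By (c), also $X_m-X_n\ge0.27\tau_j-\varepsilon\tau_j\ge\tau_j/4$.

If $\theta=0$, then $X_k$ is non-decreasing on $[n,m]$, and $X_k<X_m$ whenever $n\le k<m$ and $a_k>0$. When $a_k=0$, the value of the operator at $x_k$ does not enter (3.10) at index $k$.

Set $t_j=\langle u_j,x_m\rangle$. In all cases, including $m=n$, we have
$$a_m\ge R^{-\alpha},\qquad t_j\ge0.27R,\qquad|y_m|\le2R,\qquad0.27R\le|x_k|\le4R\quad(n\le k\le m).\tag{3.17}$$
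By (a) and the comparisons above, we can choose $w_j\in(0,R/20]$ such that $\langle u_j,x_k\rangle\le t_j-w_j$ for every $k<m$ at which the operator enters (3.10) with a nonzero coefficient. For $\theta=1$ we take $w_j=\tau_jR/20$. Then $t_j-w_j\ge R/5$, and $F_{j+1}$ generates the same iterates as $F_j$ up to index $m$.

*Step 4: the jump.* We have $F_{j+1}x_m=F_jx_m-K_jv_{j+1}$. By (3.13) and (3.17),
$$|F_jx_m|\le4R+2R^{1+\alpha}\le\varepsilon K_j/2.$$
Define $R_{j+1}=(a_m+\theta a_{m+1})K_j$. Then (3.12) holds, and one step of (3.10) with $F_{j+1}$ gives
$$|x_{m+1}-R_{j+1}v_{j+1}|\le2R+\tfrac\varepsilon2R_{j+1}\le\varepsilon R_{j+1},\qquad|y_{m+1}|\le2R+(1+\tfrac\varepsilon2)R_{j+1}\le2R_{j+1}.$$
If $a_{m+1}<R_{j+1}^{-\alpha}$, then (3.12) and (3.14) give
$$|x_{m+1}-y_{m+1}|\le2a_{m+1}K_j\le2(R/R_{j+1})^\alpha R_{j+1}\le\varepsilon\tau_{j+1}R_{j+1}.$$
Finally, $|x_k|\le4R\le R_{j+1}/5$ for $k\le m$, and $m+1\le k_{j+1}$. So (a)–(c) hold at stage $j+1$ with the index $m+1$.

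*Step 5: the function.* The $j$th added term is the gradient of a smooth convex function, and it vanishes on $\{|x|\le R_j/5\}$. Hence $F=\lim F_j$ is a locally finite sum. It satisfies $F0=0$ and $F=\nabla f$, with $f$ smooth and $\frac18$-strongly convex. By (a), $F$ generates the sequence just constructed, and $|x_n|\to\infty$ by (3.17).

Let $|x|\le r$ with $r\ge2$, and let $j$ be the largest index with $R_j/5<r$. If there is none, then $Fx=Qx$. Otherwise (3.13) gives $|Fx|\le r+2K_j\le3\omega(r)$. For $\theta=1$ and $\omega(r)=r^d$, the Lipschitz constant of $F$ on this ball is at most
$$1+20\|\psi'\|_\infty\sum_{i\le j}R_i^{d-1+\alpha^2}=O(r^{2(d-1)}).\qquad\square$$

We can now answer the second part of Question A.

**Theorem 3.8.** *Let $\omega$ be a gauge.*

**(I)** *Every $\omega$-safe sequence satisfies*
$$\liminf_{n\to\infty}\frac{\sigma(n)}{H(n)}=\liminf_{n\to\infty}\frac{\Lambda_n}{H(n)}=0.$$
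*For the problem $L=N=0$, $Mx=x/4$ on $\mathbb R$, with $x_0=0$ and $x_1=1$, and for every $\epsilon>0$, its iterates satisfy $|x_n-x^*|\ge e^{-\epsilon H(n)}$ infinitely often.*

**(II)** *For a positive non-decreasing sequence $\{\xi_n\}$, the following are equivalent.*

- *(i) Some $\omega$-safe sequence gives $\|x_n-x^*\|=O(e^{-\xi_n})$ for every regular problem in $\mathcal P_\omega$ and all starting points. The implied constant may depend on both.*
- *(ii) $\xi_n/n\to0$ and $\liminf\xi_n/H(n)=0$.*

*Under (ii), the sequence in (i) can be taken in $(0,1)$, diminishing and non-summable.*

*Proof.* (I) Suppose $\sigma(n)\ge cH(n)$ for some $c>0$ and all large $n$. Choose an integer $i>2C_d/c$. The $i$-fold composite $\tilde\omega$ of $\omega$ is a gauge with exponent $d$, and its counting function is $\tilde H=\lceil H/i\rceil$. Thus $\sigma(n)\ge C_d\tilde H(n)$ for large $n$.

Theorem 3.7, applied to $\tilde\omega$, gives a divergent run whose operator satisfies $|Fx|\le3\rho_{k+i}$ for $|x|\le\rho_k$. This operator is $\omega$-bounded, which contradicts safety. The other assertions follow from $\Lambda_n\le\sigma(n)+3$ and Lemma 3.5.

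(II) Assume (i). By Lemma 3.5, $\xi_n\le2\eta\Lambda_n+O(1)$ for every $\eta\in(0,\frac14]$. Since $\Lambda_n\le n$, we get $\xi_n/n\to0$. Part (I) gives the second condition in (ii).

Assume (ii). Put $T_0=0$ and $n_0=-1$. For $j\ge1$ we choose an integer $T_j$ and set
$$p_j=\lfloor H(T_j)/(2j)\rfloor,\qquad s_j=jp_j,\qquad n_j=p_j+\lceil\rho_{s_j}^2\rceil.$$
We require
$$p_j\ge j^2\xi_{T_j},\qquad p_j\ge T_{j-1}+2,\qquad 2(n_j+1)\le T_j,\qquad j^2\xi_n\le n\ \text{ for all }n\ge T_j.$$
The first requirement holds for infinitely many choices of $T_j$, by (ii). The others hold for all large $T_j$. For the third, note that for large $T_j$ we have $s_j+2q<H(T_j)$ and
$$2(n_j+1)\le\rho_{s_j}^4\le\rho_{s_j+2q}<T_j.$$
Define
$$\lambda_k=\begin{cases}1/(j+1),&n_{j-1}<k<p_j-1,\\ 1/\rho_{s_j},&p_j-1\le k\le n_j.\end{cases}$$
This sequence satisfies the hypotheses of Theorem 3.4.

If $p_j\le n\le T_j$, then at least $p_j/2$ steps before $n$ equal $1/(j+1)$. If $T_j<n<p_{j+1}$, then at least $n/2$ steps before $n$ equal $1/(j+2)$. In both cases
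$$\Lambda_n\ge\frac{j^2}{2(j+2)}\,\xi_n.$$
Hence $\Lambda_n/\xi_n\to\infty$, and Theorem 3.4 gives (i). □

**Remark 3.9.** These results relate to earlier work as follows.

(1) Theorem 3.2 of [1] allows every diminishing non-summable sequence in $(0,1)$. Theorem 3.4 restricts the sequence. In exchange, it needs only smoothness of $E$, and it replaces Lipschitz continuity and cocoercivity by monotonicity, solvability and a prescribed growth bound.

(2) The examples in Theorem 3.7 are strongly convex, unlike that of [12]. They also cover arbitrarily irregular step-sizes, unlike those of [5, 16]. Lemma 3.5 and Theorem 3.7 hold for each $\theta$ separately. Hence the equivalence in Theorem 3.8(II) also holds for gradient descent alone, on $C^\infty$ strongly convex functions on $\mathbb R^2$ with $\omega$-bounded gradient. On the same functions, the adaptive method of [8] converges linearly.

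(3) If $N=0$ and $\lambda_{2k}=0$ for all $k$, two steps of (1.2) form one step of Tseng's method [14]. Theorems 3.4 and 3.7 therefore apply to that method as well.

## 4. Illustrations and applications

**Example 4.1.** Let $\omega(r)=r^2$, $T_0=0$ and $T_{j+1}=2^{2^{T_j^2}}$. Put
$$\lambda_n=1/T_{j+1}\qquad(T_j\le n<T_{j+1}).$$
Each block contributes at least $1/2$ to $\sum\lambda_n$, and $H(1/\lambda_{T_j})=T_j^2$. By Theorem 3.6, this one sequence is safe for polynomial growth of all degrees.

For instance, let $E=\ell_p$ with $1<p\le2$, let $N=0$, and let $Mx=(1+\|x\|^2)Jx-b$ with $b\in E^*$. The map $J$ is strongly monotone by Lemma 2.2, and $\|x\|^2Jx$ is the gradient of the convex function $\|x\|^4/4$. So $M$ is strongly monotone, has cubic growth, and is not Lipschitz. The iterates converge strongly for every maximal monotone $L$ for which (1.1) is solvable.

**Example 4.2.** The choice $\lambda_n=1/(n+1)$ used in the experiments of [1] has $\sigma(n)=n-1$. By Theorem 3.7, for every $\epsilon>0$ it diverges on a smooth strongly convex planar problem with $L=N=0$ whose Lipschitz constant on the ball of radius $r$ is $O(r^\epsilon)$. The same holds for every sequence in $[0,1]$ with $\Lambda_n/\log\log n\to\infty$.

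**Example 4.3.** For $\omega(r)=e^r$ we have $H(n)=\log^*n+O(1)$, where $\log^*$ is the iterated logarithm. By Theorem 3.8, no $\omega$-safe sequence has error $O(e^{-\epsilon\log^*n})$ on all regular problems, for any $\epsilon>0$.

Some growth bound must be prescribed: no sequence in $[0,1]$ works for all smooth strongly convex functions on $\mathbb R^2$. If $\sigma$ is bounded, the sequence is summable and Lemma 3.5 applies. Otherwise, choose a gauge with $\sigma(\lfloor\omega(r)\rfloor)\ge r$ for all $r\ge2$. Then $\sigma(n)\ge\rho_{H(n)-2}\ge C_dH(n)$ for large $n$, and Theorem 3.7 applies.

**Conclusion:** With predetermined step-sizes, the algorithm of [1] can solve strongly monotone problems of any prescribed growth. Theorem 3.8 gives the exact cost on regular problems. For polynomial growth, no fixed negative power of $\log n$ can be guaranteed. The lower bound concerns deterministic sequences in $[0,1]$ used in (1.2); random step-sizes and methods with restarts are not covered.
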